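\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\clip}{\operatorname{clip}}

\title{Survival Bandits without Proportional Hazards:\\ Minimax Regret under Unknown Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees for contextual bandits with time-to-event outcomes have relied on the Cox model, whose likelihood lets the learner ignore how subjects are censored. We ask how much of that model is needed. We assume that an unknown risk score, from a class of size $N$, puts the survival curves in order. The curves are otherwise unrestricted, the covariates form an arbitrary fixed sequence, and every subject--treatment pair has its own unknown censoring law. In this setting a survival probability cannot be estimated consistently. We show that the best treatment rule can nevertheless be learned at the parametric rate. With $K$ treatments and a large number $T$ of subjects, the minimax regret is
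\[
p^{-2}\sqrt{KT\log N}+D\log N
\]
up to logarithmic factors in $K$ and $T$. Here $p$ bounds from below the probability of remaining at risk at the target horizon, and $D$ bounds the number of subjects who enter within one horizon. The upper bound covers linear and neural Cox models, frailty models and accelerated failure time models with one algorithm and no eigenvalue condition. The lower bound shows that the effective sample size is $p^4T$, whereas $pT$ is attainable when the censoring laws are known. Without an ordering across subjects, even proportional hazards within each subject can force linear regret.
\end{abstract}

\noindent\textbf{Keywords:} Survival Analysis $\cdot$ Contextual Bandits $\cdot$ Stochastic Ordering $\cdot$ Staggered Entry $\cdot$ Right Censoring $\cdot$ Minimax Regret

\section{Introduction}

In a survival bandit, subjects enter a study one after another, and each is treated on the basis of the incomplete follow-up of those who came earlier. Xu, Lu and Song \cite{xu} formulated the contextual version of this problem under the linear Cox proportional hazards (PH) model \cite{cox}. They give a regret bound of order $\tilde O(d\sqrt T)$ when the smallest eigenvalue of an information matrix grows linearly. They also report that their algorithms keep improving on data from frailty and accelerated failure time (AFT) models, and they name the extension beyond the Cox model, for instance to neural risk scores \cite{katzman}, as a direction for future work.

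All four data-generating models in their sensitivity study share one property: the survival curves are ordered by a scalar risk score and do not cross. This is also the only property that their greedy decision rule uses, since it picks the treatment with the lowest score. It is natural to ask whether the ordering alone suffices for learning.

The obstacle is censoring. Consider a trial in which a toxic drug causes frail patients to drop out early. The patients who remain on that drug are healthier than those who remain on its competitor, so the drug looks better than it is. A correctly specified likelihood removes this bias. A misspecified partial likelihood need not, because its limit depends on the censoring distribution \cite{struthers}. Inverse probability weighting removes the bias only if the censoring law can be estimated.

Three difficulties arise when neither model is available. First, the reward cannot be estimated, even if the true score is known (Proposition~\ref{prop:limits}), so there is no reward estimate to feed to a standard contextual bandit algorithm. Second, each covariate value may appear only once, so treatments must be compared across different subjects whose true ordering is unknown. Third, adaptive allocation and staggered entry make these comparisons dependent and delayed.

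Our contributions are as follows.

\textbf{Square-root regret from ordering alone.} We give an algorithm with regret $\tilde O(p^{-2}\sqrt{KT\log N}+D\log N)$ (Theorem~\ref{thm:upper}). It estimates no survival curve and no censoring law, and it does not need to know $p$. For Lipschitz models with $d$ parameters, including neural networks, $\log N$ becomes $\tilde O(d)$. The main tool is a matching of subjects that two candidate scores rank in opposite ways.

\textbf{The price of unknown censoring.} We prove a lower bound that matches in $K$, $T$, $N$, $p$ and $D$, up to logarithmic factors in $K$ and $T$ (Theorem~\ref{thm:lower}). The factor $p^{-2}$ is therefore intrinsic, although $p^{-1/2}$ is attainable with known censoring.

\textbf{The role of ordering across subjects.} If hazards are proportional within each subject but baselines differ between subjects, regret can be linear. This is so even when all baselines agree at the target horizon (Proposition~\ref{prop:limits}).

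\section{Related Work}

\paragraph{Bandits with Survival Outcomes}
Wu and Wager \cite{wu} and Anderer, Bastani and Silberholz \cite{anderer} build bandit algorithms on the Cox model. The closest work is \cite{xu}, whose setting we adopt. Cui and Papanicolaou \cite{cui} dispense with proportional hazards by using Kaplan--Meier indices. Their problem has no covariates, and the records in each arm are identically distributed. Wang et al.\ \cite{wang} study adaptive designs for efficient estimation with censored outcomes. We know of no previous $\sqrt T$ regret bound for contextual survival bandits that leaves both the form of the curves and the treatment-dependent censoring unspecified.

\paragraph{Offline Methods under Covariate-Dependent Censoring}
Offline methods for learning treatment rules typically estimate the censoring law, the event-time law, or both \cite{zhao,cuizhu}. Rank methods avoid this step. Gehan's comparison \cite{gehan} keeps its sign under stochastic ordering when the two censoring laws differ \cite{gill}. Khan and Tamer \cite{khan} use this fact to estimate transformation models from i.i.d.\ data, and Lemma~\ref{lem:gehan} is a quantitative form of it. Our lower bound draws on the nonidentifiability of competing risks \cite{tsiatis} and on the use of rough nuisance functions by Robins and Ritov \cite{robins}.

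\paragraph{Contextual Bandits with General Classes}
EXP4 \cite{auer} requires unbiased reward estimates, and regression-based methods \cite{agarwal,foster} require a learnable reward function. Single-index bandits \cite{ma,dey,arya} allow an unknown link but observe uncensored rewards. Our algorithm borrows several known devices:
the linear multiplicative update of \cite{cesa}, the variance bonus of \cite{beygelzimer}, antisymmetric comparisons as in dueling bandits \cite{dudik}, and interleaving to absorb delay \cite{weinberger}. Comparing neighbors to eliminate an unknown function is familiar from differencing estimators \cite{yatchew}. The new ingredients are the matching in Lemma~\ref{lem:match}, which turns censored records into duels between scores, and the amplification argument behind Theorem~\ref{thm:lower}.

\section{Offline Comparison of Two Censored Subjects}

Fix a horizon $\tau_0$. A subject has an event time $Y\in(0,\infty]$ and an independent censoring time $C$, with $S(u)=\PP(Y>u)$ and $G(u)=\PP(C\ge u)$. The subject's record is
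\[
Z=(R,\delta),\qquad R=Y\wedge C\wedge\tau_0,\qquad \delta=\one\{Y\le C\wedge\tau_0\}.
\]
The value of a survival curve is $\mu=\int S(u)\,\nu(du)$, where $\nu$ is a known probability measure on $[0,\tau_0]$. A point mass at $\tau_0$ gives the survival probability. The uniform measure gives the restricted mean survival time divided by $\tau_0$.

Write $Z_1\succ Z_2$ if subject 1 is known to have outlived subject 2. That is, $\delta_2=1$, and either $R_1>R_2$ or $(R_1,\delta_1)=(R_2,0)$. Define the weighted Gehan kernel
\[
h(Z_1,Z_2)=\nu\big([R_1\wedge R_2,\tau_0]\big)\,\big(\one\{Z_1\succ Z_2\}-\one\{Z_2\succ Z_1\}\big).
\]
It is antisymmetric, and $|h|\le1$.

\begin{lemma}[Pairwise Comparison]\label{lem:gehan}
Let two independent subjects satisfy $S_i(\tau_0)G_i(\tau_0)\ge p$ for $i=1,2$. If $S_1\ge S_2-\gamma$ on $[0,\tau_0]$ for some $\gamma\ge0$, then
\[
\E\,h(Z_1,Z_2)\ge p^2(\mu_1-\mu_2)^+-2\gamma .
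\]
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. When the curves are ordered, the mean of $h$ has the correct sign, but its size depends on the unknown censoring. A few lightly censored pairs with the wrong orientation can therefore outweigh many heavily censored pairs with the right one. We will only add up pairs whose orientations all agree.

\section{Online Survival Bandits}

There are $T\ge2$ subjects, who enter at calendar times $\tau_1\le\dots\le\tau_T$, and $K\ge2$ treatments. When subject $t$ enters, the learner sees features $X_t(a)$ for $a\in[K]$, together with all follow-up accrued so far, and chooses a treatment $A_t$. Under treatment $a$, the subject has independent event and censoring times, with laws given by $S_{t,a}$ and $G_{t,a}$. These potential outcomes are independent across subjects and of the learner's randomization. The record $Z_t$ is complete by calendar time $\tau_t+\tau_0$.

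The entry times, features and laws are arbitrary, but are fixed before the study begins. Exogenous random covariates are covered by conditioning. The laws are never revealed, and the censoring laws of different pairs $(t,a)$ need not be related. With $\mu_t(a)=\int S_{t,a}\,d\nu$, the regret is
\[
\Reg(T)=\sum_{t=1}^T\E\Big[\max_a\mu_t(a)-\mu_t(A_t)\Big].
\]

The learner has a class $\F$ of at most $N$ real-valued risk scores, where $N\ge2$. We write $f_t(a)=f(X_t(a))$. The treatment recommended by $f$ is $a_t^f=\arg\min_a f_t(a)$. All ties are broken by index.

\subsection{Comparing Two Risk Scores}\label{sec:match}

Consider a block $I\subseteq[T]$ of subjects who are treated independently, with known probabilities $\pi_t(a)\ge1/(KT)$. For an ordered pair of scores $(f,g)$, attach to subject $t$ the interval
\[
[l_t,r_t]=\big[f_t(a_t^f),\,f_t(a_t^g)\big].
\]
It records how much worse $g$'s recommendation is according to $f$. Discard the subjects with $a_t^f=a_t^g$, and match the others as follows.
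\begin{enumerate}
\item \emph{Nodes.} Given $n\ge1$ intervals, let $\theta$ be the $\lceil n/2\rceil$-th smallest left endpoint. The intervals containing $\theta$ form a node with center $\theta$. Recurse on the intervals entirely to the left of $\theta$, and on those entirely to its right. This is the classical interval tree \cite{deberg}.
\item \emph{Chains.} Split each node into chains according to the value of $\lfloor\log_2\{1/\pi_t(a_t^f)\}\rfloor$. List each chain in nonincreasing order of $g_t(a_t^g)$.
\item \emph{Weights.} Set $M^{fg}_{st}=1/K$ if $t$ is one of the next $K$ subjects after $s$ in the same chain. Set $M^{fg}_{st}=0$ otherwise.
\end{enumerate}
The weights depend on neither the treatments assigned in the block nor their outcomes. Put $\ell=\log_2(2KT)$.

\begin{lemma}[Discordant Matching]\label{lem:match}
The matrix $M=M^{fg}$ has zero diagonal, and its row and column sums are at most one. Moreover:
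\begin{itemize}
\item[a.] If $M_{st}>0$, then $\pi_t(a_t^f)\le2\pi_s(a_s^f)$.
\item[b.] If $M_{st}>0$, then $f_s(a_s^f)\le f_t(a_t^g)$ and $g_t(a_t^g)\le g_s(a_s^f)$.
\item[c.] For every nonincreasing $\varphi:\mathbb R\to[0,1]$,
\[
\sum_{s,t\in I}M_{st}\{\varphi(l_s)-\varphi(r_t)\}\ \ge\ \sum_{t\in I}\{\varphi(l_t)-\varphi(r_t)\}-K\ell^2 .
\]
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Suppose that $s$ is treated as $f$ recommends and $t$ as $g$ recommends. By part b, each score predicts that its own subject does at least as well as the other. By part c, if $f$ is the true score, these comparisons between subjects recover the counterfactual regret of $g$ up to $K\ell^2$, whatever the link between score and value.

Let $\alpha_t^f=1/\pi_t(a_t^f)$ and $\xi_t^f=\alpha_t^f\one\{A_t=a_t^f\}$. Define
\begin{align}
U(f,g)&=\sum_{s,t\in I}M^{fg}_{st}\,\xi_s^f\,\xi_t^g\,h(Z_s,Z_t),\qquad W(f,g)=U(f,g)-U(g,f),\label{eq:W}\\
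V(f,g)&=\sum_{t\in I}\Big(\alpha_t^f+\alpha_t^g+\frac4K\,\alpha_t^f\alpha_t^g\Big).\label{eq:V}
\end{align}
The antisymmetric statistic $W(f,g)$ measures the evidence for $f$ against $g$, and $V(f,g)$ controls its variance.

\subsection{Online Learning with Exploration}\label{sec:alg}

The algorithm takes as input an integer $D\ge1$ such that $\tau_{t+D}\ge\tau_t+\tau_0$ whenever $t+D\le T$. Set
\[
\eta=\sqrt{\frac{\log N}{KT}},\qquad B=D+\lceil\ell/\eta\rceil .
\]
Divide the subjects into consecutive blocks $I_1,I_2,\dots$ of size $B$, of which the last may be shorter. Let $w_1$ and $w_2$ be uniform on $\F$.

\textbf{Allocation.} For each $t\in I_j$, independently draw $A_t$ from
\[
\pi_t(a)=\Big(1-\frac1T\Big)\sum_{g\in\F}w_j(g)\one\{a_t^g=a\}+\frac1{KT}.
\]

\textbf{Update.} Since $B\ge D$, all records of block $j$ are complete when block $j+2$ begins. Compute $W_j$ and $V_j$ on $I_j$ from \eqref{eq:W} and \eqref{eq:V}, and set
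\begin{equation}\label{eq:update}
w_{j+2}(f)\ \propto\ w_j(f)\sum_{g\in\F}w_j(g)\Big\{1+\clip\big(\eta W_j(f,g)\big)+12\eta^2V_j(f,g)\Big\},
\end{equation}
where $\clip$ is the projection onto $[-1/2,1/2]$. The last term favors scores whose recommendations are rarely tried.

\section{Theory}

Our leading example is the \emph{non-crossing model}
\begin{equation}\label{eq:model}
S_{t,a}(u)=\Psi\big(u\mid f^*_t(a)\big),\qquad 0\le u\le\tau_0,
\end{equation}
where $f^*$ is an unknown score and $\Psi(u\mid z)$ is an unknown family of survival functions that is nonincreasing in $z$. The Cox model is the case $\Psi(u\mid z)=S_0(u)^{\exp(z)}$. The analysis uses somewhat less than \eqref{eq:model}.

\begin{assumption}[Ordering]\label{as:order}
There are a score $f^*\in\F$, a nonincreasing $\varphi:\mathbb R\to[0,1]$ and a tolerance $\epsilon\ge0$ such that, with $a_t^*=a_t^{f^*}$, the following hold for all $s,t,a$.
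\begin{itemize}
\item[a.] $|\mu_t(a)-\varphi(f^*_t(a))|\le\epsilon$.
\item[b.] If $f^*_s(a_s^*)\le f^*_t(a)$, then $S_{s,a_s^*}\ge S_{t,a}-2\epsilon$ on $[0,\tau_0]$.
\end{itemize}
\end{assumption}

\begin{assumption}[Follow-up]\label{as:follow}
For all $t$ and $a$, $S_{t,a}(\tau_0)G_{t,a}(\tau_0)\ge p>0$. Also, $\tau_{t+D}\ge\tau_t+\tau_0$ whenever $t+D\le T$.
\end{assumption}

If \eqref{eq:model} holds for some $f^*\in\F$ up to a uniform error $\epsilon$, then Assumption~\ref{as:order} holds with $\varphi(z)=\int\Psi(u\mid z)\,\nu(du)$. The assumption also lets the curves of suboptimal treatments cross one another. Assumption~\ref{as:follow} is the usual positivity condition, together with a bound on the enrollment rate.

\begin{theorem}[Regret Bound]\label{thm:upper}
Suppose that Assumptions~\ref{as:order} and~\ref{as:follow} hold with $\epsilon\le T^{-1/2}$. Then the algorithm of Section~\ref{sec:alg} satisfies
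\[
\Reg(T)\le c_1\Big[\big\{p^{-2}+\log(KT)\big\}\sqrt{KT\log N}+D\log N\Big],
\]
where $c_1$ is a universal constant.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The tolerance $\epsilon$ lets us pass to infinite classes.

\begin{corollary}[Parametric Scores]\label{cor:param}
Let $\{f_\beta\}$ be indexed by the unit ball of $\mathbb R^d$. Suppose that Assumption~\ref{as:follow} holds and that \eqref{eq:model} holds with $f^*=f_{\beta^*}$. Suppose also that $\beta\mapsto\Psi(u\mid f_\beta(x))$ is $L$-Lipschitz for all $x$ and all $u\le\tau_0$, with $L\ge1$ known. Run the algorithm on a minimal $1/(L\sqrt T)$-net of the ball. Then the bound of Theorem~\ref{thm:upper} holds with $d\log(1+2L\sqrt T)$ in place of $\log N$.
\end{corollary}

Indeed, the net has at most $(1+2L\sqrt T)^d$ points, and the one nearest to $\beta^*$ satisfies \eqref{eq:model} up to an error of $T^{-1/2}$.

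\medskip\noindent\textbf{Remark.} \textit{(Examples)}
The map $z\mapsto S_0(u)^{\exp(z)}$ is $1/e$-Lipschitz for every baseline, and so is its average over any frailty distribution. In a transformation model, an unknown increasing function of $Y$ equals $-z$ plus an independent error. There $\Psi$ is Lipschitz in $z$ whenever the error has a bounded density, which covers the usual AFT and proportional odds models. The score may be linear, or a network with Lipschitz activations, with bounded inputs and weights. In particular, for bounded features the corollary covers all four outcome models in Appendix B.2 of \cite{xu}. For their feature map, where $d=d_0K$, and for fixed $p$ and $D$, it gives $\tilde O(K\sqrt{d_0T})$. The Cox-model bound in \cite{xu} is $\tilde O(Kd_0\sqrt T)$. The two sets of conditions are not nested: we need no eigenvalue condition, but we do need follow-up to reach $\tau_0$.

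\medskip
We next show that the rate is optimal.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\nu$ be the point mass at $\tau_0$. Let $N\ge K\ge2$, $D\ge1$, $0<p\le1/8$, and
\[
T\ge\max\big\{(K\log_2N)^3\,p^{-4}\log^4(1/p),\ D\log_2N\big\}.
\]
There is a class of at most $N$ scores with the following property. For every algorithm, some instance satisfies Assumptions~\ref{as:order} and~\ref{as:follow} with $\epsilon=0$, and on it
\[
\Reg(T)\ge c_2\Big[p^{-2}\sqrt{KT\log N/\log K}+D\log N\Big],
\]
where $c_2>0$ is a universal constant. For $K=2$, the instance also satisfies the non-crossing model \eqref{eq:model}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $K$ and $p^{-2}\ge\log T$, the upper and lower bounds agree up to a constant.

\medskip\noindent\textbf{Remark.} \textit{(The exponent of $p$)}
Take $D=1$ and let $\nu$ be the point mass at $\tau_0$. If the censoring laws were known, $\delta_t/G_{t,A_t}(R_t)$ would be a nonnegative loss with mean $1-\mu_t(A_t)$ and second moment at most $1/p$. EXP4 would then have regret $O(\sqrt{KT\log N/p})$. Ignorance of these laws thus costs a factor of order at least $p^{-3/2}$ for fixed $K$. In the hard instances, an observable difference of size $z$ separates the best treatment from the others early in follow-up. The treatments are then censored in turns. Each turn widens the true difference without making it more visible in the records, and without letting any other curve rise above the best one. The final difference has order $z/p^2$.

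\medskip
The same construction shows what cannot be done.

\begin{proposition}[Limits of Learning]\label{prop:limits}
Let $\nu$ be the point mass at $\tau_0$, $p=1/3$ and $D=1$. The following hold for every $T$.
\begin{itemize}
\item[a.] Consider instances of \eqref{eq:model} that satisfy Assumption~\ref{as:follow}, with one treatment, a known score and a common value $\mu=S_{t,1}(\tau_0)$. For every estimator $\hat\mu$, some such instance has $\PP(|\hat\mu-\mu|\ge1/12)\ge0.49$.
\item[b.] Let $K=N=2$, and consider instances that satisfy Assumption~\ref{as:follow} and
\[
S_{t,a}(u)=S_{0,t}(u)^{\exp\{f^*_t(a)\}},\qquad S_{0,t}(\tau_0)=2/3\quad\text{for all }t.
\]
For a suitable class $\F$, every algorithm has $\Reg(T)\ge T/13$ on some such instance.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:limits}. The instances in part b satisfy Assumption~\ref{as:order}.a, and they satisfy Assumption~\ref{as:order}.b for $s=t$. Hence the comparison of whole curves between different subjects cannot be dropped from Theorem~\ref{thm:upper}.

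\section{Summary and Future Work}

We determined the minimax regret of contextual survival bandits under an ordering assumption and arbitrary conditionally independent censoring, up to logarithmic factors and for large $T$. The $\sqrt T$ rate requires neither proportional hazards nor an estimable reward. Censoring multiplies it by $p^{-2}$, and staggered entry adds $D\log N$.

The results are information-theoretic. The running time is polynomial in $N$, $K$ and $T$, and hence exponential in $d$ in Corollary~\ref{cor:param}. The analysis does not cover covariates or censoring laws that react to earlier outcomes. Finally, the hard instances vary abruptly from subject to subject, and for $K>2$ their suboptimal curves may cross. We leave open the best dependence on $p$ for smooth links and for ordered hazards, and the joint dependence on $K$ and $p$ under \eqref{eq:model}.

\section{Impact Statement}

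This work is theoretical. It identifies conditions under which adaptive treatment assignment remains reliable when dropout differs across patients and treatments. Those conditions, including conditionally independent censoring, need to be assessed in any application.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proofs of Lemmas \ref{lem:gehan} and \ref{lem:match}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:gehan}}

For $u\le\tau_0$, the event $\{Z_1\succ Z_2,\ R_1\wedge R_2\le u\}$ equals $\{Y_2<Y_1,\ Y_2\le C_1\wedge C_2\wedge u\}$. By independence,
\[
\E\,h(Z_1,Z_2)=\int\E\,\psi(C_1\wedge C_2\wedge u)\,\nu(du),
\]
where
\[
\psi(c)=\PP(Y_2<Y_1,\,Y_2\le c)-\PP(Y_1<Y_2,\,Y_1\le c).
\]
Conditioning on $Y_1$ gives
\[
\psi(c)=\E\big[1-S_2(Y_1-)-S_2(Y_1);\,Y_1\le c\big]+S_1(c)\{1-S_2(c)\}.
\]
By symmetry, this expression vanishes when $S_2$ is replaced by $S_1$. Subtract that version, and write $\Delta=S_1-S_2\ge-\gamma$. For $c\le\tau_0$ we obtain
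\[
\psi(c)=\E\big[\Delta(Y_1-)+\Delta(Y_1);\,Y_1\le c\big]+S_1(c)\Delta(c)\ \ge\ S_1(c)\Delta(c)^+-2\gamma .
\]
Keeping the nonnegative term only on the event $\{C_1\wedge C_2\ge u\}$ yields
\[
\E\,\psi(C_1\wedge C_2\wedge u)\ge G_1(u)G_2(u)S_1(u)\Delta(u)^+-2\gamma\ge p^2\Delta(u)^+-2\gamma .
\]
Integrate against $\nu$ and use $\int\Delta^+d\nu\ge(\mu_1-\mu_2)^+$. \qed

\subsection{Proof of Lemma \ref{lem:match}}

The claims about the diagonal, the row and column sums, and part a follow directly from the construction.

For part b, suppose that $M_{st}>0$. The two intervals contain the same center $\theta$, so $l_s\le\theta\le r_t$. Since $s$ precedes $t$ in their chain and $a_s^g$ minimizes $g_s$,
\[
g_t(a_t^g)\le g_s(a_s^g)\le g_s(a_s^f).
\]

For part c, discarded subjects have $l_t=r_t$ and contribute to neither sum. Consider a chain $\mathcal C$ in a node with center $\theta$. Let $[l,r]$ be the union of the node's intervals, which we call its span. Then
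\[
\sum_{s,t\in\mathcal C}M_{st}\{\varphi(l_s)-\varphi(r_t)\}
=\sum_{s\in\mathcal C}\Big(\sum_tM_{st}\Big)\{\varphi(l_s)-\varphi(\theta)\}
+\sum_{t\in\mathcal C}\Big(\sum_sM_{st}\Big)\{\varphi(\theta)-\varphi(r_t)\}.
\]
All differences on the right are nonnegative. Every row of the chain except the last $K$ sums to one, as does every column except the first $K$. The right side is therefore at least
\[
\sum_{t\in\mathcal C}\{\varphi(l_t)-\varphi(r_t)\}-K\{\varphi(l)-\varphi(r)\}.
\]

It remains to add up the losses. Each node has at most $\ell$ chains, because $1\le1/\pi_t(a)\le KT$. Each recursive call receives at most half of the intervals, so the tree has at most $\log_2(2|I|)\le\ell$ levels. Two nodes on the same level have disjoint spans, since the center of their lowest common ancestor separates them. As $\varphi$ is monotone with values in $[0,1]$, the quantities $\varphi(l)-\varphi(r)$ sum to at most one over each level. The total loss is at most $K\ell^2$. \qed

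\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\E_j$ and $\Var_j$ denote expectation and variance given all treatments and complete records from the blocks before $j$. Under this conditioning, $w_j$, the probabilities $\pi_t$ for $t\in I_j$, the matchings and $V_j$ are deterministic. The pairs $(A_t,Z_t)$, $t\in I_j$, are independent. Define
\[
\Gap_j(g)=\sum_{t\in I_j}\big\{\varphi(f^*_t(a_t^*))-\varphi(f^*_t(a_t^g))\big\}\in[0,B].
\]
The uniform component of $\pi_t$ costs at most one in total. By Assumption~\ref{as:order}.a,
\begin{equation}\label{eq:decomp}
\Reg(T)\le1+2\epsilon T+\sum_j\E\sum_gw_j(g)\Gap_j(g).
\end{equation}

\textbf{Step 1.} Bound the mean of $W_j(f^*,g)$.

For $s\ne t$, $\E_j[\xi_s^f\xi_t^gh(Z_s,Z_t)]$ is the mean of $h$ for two independent subjects $s$ and $t$ who receive $a_s^f$ and $a_t^g$.

Suppose that $M^{f^*g}_{st}>0$. The first inequality of Lemma~\ref{lem:match}.b gives $l_s=f^*_s(a_s^*)\le f^*_t(a_t^g)=r_t$. By Assumption~\ref{as:order}.b, Lemma~\ref{lem:gehan} applies with $\gamma=2\epsilon$. Together with Assumption~\ref{as:order}.a, it gives
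\[
\E_j\big[\xi_s^{f^*}\xi_t^gh(Z_s,Z_t)\big]\ge p^2\{\varphi(l_s)-\varphi(r_t)\}-6\epsilon .
\]
The difference in braces is nonnegative, so Lemma~\ref{lem:match}.c yields
\[
\E_jU(f^*,g)\ge p^2\{\Gap_j(g)-K\ell^2\}^+-6\epsilon|I_j| .
\]

Suppose instead that $M^{gf^*}_{st}>0$. The second inequality of Lemma~\ref{lem:match}.b, applied to the pair $(g,f^*)$, gives $f^*_t(a_t^*)\le f^*_s(a_s^g)$. Now Lemma~\ref{lem:gehan} applies with $t$ as the first subject. By antisymmetry, $\E_j[\xi_s^g\xi_t^{f^*}h(Z_s,Z_t)]\le4\epsilon$. Hence $\E_jU(g,f^*)\le4\epsilon|I_j|$, and
\begin{equation}\label{eq:mean}
\E_jW_j(f^*,g)\ge p^2\{\Gap_j(g)-K\ell^2\}^+-10\epsilon|I_j| .
\end{equation}

\textbf{Step 2.} Bound the variance of $W_j(f,g)$.

We use the Efron--Stein inequality \cite[Theorem~3.1]{blm} in the following form. If $U$ is a square-integrable function of independent variables, and $U_{-i}$ is a square-integrable function of all of them except the $i$-th, then $\Var U\le\sum_i\E(U-U_{-i})^2$.

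Let $U=U(f,g)$ and $M=M^{fg}$, and obtain $U_{-i}$ by deleting all terms that involve subject $i$. A discarded subject appears in no term. Any other subject has $\xi_i^f\xi_i^g=0$, so
\[
(U-U_{-i})^2\le(\xi_i^f)^2\Big(\sum_tM_{it}\xi_t^g\Big)^2+(\xi_i^g)^2\Big(\sum_sM_{si}\xi_s^f\Big)^2 .
\]
We have $\E_j\xi_i^f=1$, $\E_j(\xi_i^f)^2=\alpha_i^f$ and $M_{ii}=0$. By independence and the bound on row and column sums,
\[
\E_j(U-U_{-i})^2\le\alpha_i^f\Big(1+\sum_tM_{it}^2\alpha_t^g\Big)+\alpha_i^g\Big(1+\sum_sM_{si}^2\alpha_s^f\Big).
\]
Lemma~\ref{lem:match}.a gives $M_{st}^2\alpha_s^f\le(2/K)M_{st}\alpha_t^f$. Summing over $i$,
\[
\Var_jU(f,g)\le\sum_{i\in I_j}(\alpha_i^f+\alpha_i^g)+2\sum_{s,t}M_{st}^2\alpha_s^f\alpha_t^g\le V_j(f,g).
\]
Since $V_j$ is symmetric, the same bound holds for $U(g,f)$. Also, $\sum_fw_j(f)\alpha_t^f\le K/(1-1/T)\le2K$. Therefore
\begin{equation}\label{eq:var}
\Var_jW_j(f,g)\le4V_j(f,g),\qquad\sum_{f,g}w_j(f)w_j(g)V_j(f,g)\le20K|I_j| .
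\end{equation}

\textbf{Step 3.} An elementary inequality.

Let $a,b\ge0$, and let $y$ be a random variable with $\E y\ge a-b$ and $\Var y\le v$. We claim that
\begin{equation}\label{eq:elem}
\E\log\{1+\clip(y)+3v\}\ge\tfrac12\min\{a,\tfrac12\}-2b .
\end{equation}
If $v>1$, the left side exceeds $\log3.5>1/4$. If $b>1$, it is at least $-\log2>1/4-2b$. So assume that $v,b\le1$, and put $a_1=\min\{a,1/2\}$. Subtracting a nonnegative constant from $y$ cannot increase the left side, so we may also assume that $\E y=a_1-b$.

For every real $y$ we have $\log\{1+\clip(y)\}\ge y-y^2$. This is standard on $[-1/2,1/2]$. Outside that interval, the left side is constant and the right side decreases with $|y|$. Moreover,
\[
1+\clip(y)+3v\ge\{1+\clip(y)\}(1+2v),\qquad\log(1+2v)\ge v .
\]
The left side of \eqref{eq:elem} is therefore at least
\[
\E y-\E y^2+v\ge(a_1-b)-(a_1-b)^2\ge a_1-a_1^2-b-b^2\ge a_1/2-2b .
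\]

\textbf{Step 4.} Track the weight of $f^*$.

The matrix $\clip(\eta W_j)$ is antisymmetric, so it contributes nothing to the normalizing constant in \eqref{eq:update}. By \eqref{eq:var}, that constant is at most $1+240\eta^2K|I_j|$.

Take logarithms in \eqref{eq:update} at $f=f^*$, and apply Jensen's inequality to the average over $g$. Then apply \eqref{eq:elem} with $y=\eta W_j(f^*,g)$ and $v=4\eta^2V_j(f^*,g)$, using \eqref{eq:mean}. This gives
\[
\E_j\log\frac{w_{j+2}(f^*)}{w_j(f^*)}
\ge\frac12\sum_gw_j(g)\min\Big\{\eta p^2\{\Gap_j(g)-K\ell^2\}^+,\frac12\Big\}-\big(20\eta\epsilon+240\eta^2K\big)|I_j| .
\]
For the last two blocks, $w_{j+2}$ is defined by \eqref{eq:update} for the analysis only.

Put $\Gamma=1/(\eta p^2)+2B$. Then $\min\{\eta p^2x,1/2\}\ge x/\Gamma$ for $0\le x\le B$. Take expectations and sum over $j$. The left side telescopes along the odd and the even blocks, to a total of at most $2\log N$. Also, $\eta^2KT=\log N$ and $\eta\epsilon T\le\sqrt{(\log N)/K}\le\log N$. Hence
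\begin{equation}\label{eq:pot}
\sum_j\E\sum_gw_j(g)\{\Gap_j(g)-K\ell^2\}^+\le2\Gamma\,(2+20+240)\log N=524\,\Gamma\log N .
\end{equation}

\textbf{Step 5.} Conclude.

There are at most $T/B+1$ blocks, and $\Gap_j(g)\le\{\Gap_j(g)-K\ell^2\}^++\min\{K\ell^2,B\}$. By \eqref{eq:decomp} and \eqref{eq:pot},
\[
\Reg(T)\le1+2\sqrt T+524\Big(p^{-2}\sqrt{KT\log N}+2B\log N\Big)+\frac{KT\ell^2}{B}+B .
\]
The choice of $B$ gives $KT\ell^2/B\le\ell\sqrt{KT\log N}$ and $B\log N\le2D\log N+\ell\sqrt{KT\log N}$. The theorem follows. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

It suffices to prove the two terms separately and use the class that gives the larger one. Steps 1--4 treat the first term, and Step 5 the second. In Steps 1--4 we take $\tau_t=t\tau_0$ and censor everyone by time $\tau_0$. The learner then observes exactly the complete records of all earlier subjects.

We describe a survival curve by its \emph{level} $-\log S(u)$, which will be a step function. A jump of size $\kappa$ in the level is a failure with conditional probability $1-e^{-\kappa}$. Failures and censorings are generated by independent coins. We let $Y$ be the time of the first failure, or $\infty$ if there is none, and $C$ the time of the first censoring, or $\tau_0$ if there is none. Thus $Y$ and $C$ are independent.

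\medskip
\textbf{Step 1.} A jump whose size cannot be observed.

Fix $0<\kappa<\kappa'$, and put $x=1-e^{-\kappa}$ and $x'=1-e^{-\kappa'}$. A \emph{hidden step} $(\kappa,\kappa')$ occupies a window of survival time. Divide the window into $T$ consecutive slots. Place $H+2$ equally spaced points inside slot $t$, and let $\sigma_t$ be one of the $H$ inner points. For subject $t$, the step has two versions.
\begin{itemize}
\item \emph{Good.} The level jumps by $\kappa$ at $\sigma_t$. Censoring occurs at the next grid point with probability $1-\frac{x(1-x')}{x'(1-x)}$.
\item \emph{Bad.} The level jumps by $\kappa'$ at $\sigma_t$. Censoring occurs at the previous grid point with probability $1-x/x'$.
\end{itemize}
In both versions, a subject who is at risk when the window opens is seen to fail, is censored, or remains at risk with respective probabilities
\begin{equation}\label{eq:three}
x,\qquad1-x/x',\qquad x(1-x')/x' .
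\end{equation}

Draw the $\sigma_t$ uniformly and independently, for each subject and each hidden step. Every draw defines an instance, so it is enough to bound the regret averaged over the draw. The points of subject $t$ are independent of the past. After averaging, its record therefore has a fixed mixture law given its treatment.

Define the \emph{idealized} law by reporting any censoring within a hidden step at $\sigma_t$ itself. Shifting a uniform distribution on $H$ grid points by one point changes it by $1/H$ in total variation. So the idealization changes the law of a record by at most $1/H$, and the law of the whole experiment by at most $T/H$. The values $\mu_t(a)$ do not depend on the draw, so the average regret changes by at most $T^2/H$. Since $H$ can be arbitrarily large, we may work with the idealized law. By \eqref{eq:three}, the two versions of a hidden step then produce identically distributed observations.

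\medskip
\textbf{Step 2.} Construct the instances.

Set
\[
m=\Big\lfloor\frac{\log N}{\log K}\Big\rfloor,\quad n=\Big\lfloor\frac Tm\Big\rfloor,\quad\lambda=\log\frac1{4p},\quad Q=\lceil2\lambda^2\rceil,\quad\rho=e^{\lambda/Q}-1,\quad z_q=(1+2\rho)^q\sqrt{\frac K{8n}} .
\]
We have $1+2\rho=(1+\rho)^2[1-\{\rho/(1+\rho)\}^2]$ and $\rho/(1+\rho)\le\lambda/Q$. Bernoulli's inequality gives $e^{2\lambda}(1-\lambda^2/Q)\le(1+2\rho)^Q\le e^{2\lambda}$, and so
\begin{equation}\label{eq:amp}
\frac{z_0}{32p^2}\le z_Q\le\frac{z_0}{16p^2}.
\end{equation}
Also, $Q\le3\log^2(1/p)$, $n\ge T/(2m)$ and $m\le\log_2N$. The condition on $T$ then gives
\[
3mKQz_Q\le\frac9{32}\cdot\frac{(Km)^{3/2}\log^2(1/p)}{p^2\sqrt T}<\log2 .
\]
Thus the numbers $b_i=\log2+3(i-1)KQz_Q$, for $1\le i\le m+1$, lie in $[\log2,\log4]$.

Split the subjects into $m$ consecutive groups of size $n$, and append any remainder to the last group. Let $i(t)$ be the group of subject $t$. In each group, every treatment has a good version and a bad version. They are built by the following operations, which take place in order, at disjoint times or windows in $(0,\tau_0)$ common to all groups.

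First, in group $i$, all good levels jump from $0$ to $b_i$, and all bad levels jump from $0$ to $b_i+z_0$. Then, in each cycle $q=0,\dots,Q-1$, the treatments $a=1,\dots,K$ take turns. The turn of $a$ has three parts.
\begin{itemize}
\item[(i)] Both levels of every treatment other than $a$ jump by $z_q$, at one common time.
\item[(ii)] Treatment $a$ undergoes the hidden step $(2z_q,\,2(1+\rho)z_q)$, in its good or bad version.
\item[(iii)] Both levels of every treatment other than $a$ jump by $z_q$, at one common time.
\end{itemize}
For $k\in[K]^m$, instance $k$ uses the good version of treatment $k_i$ in group $i$, and the bad version of every other treatment. The features are $X_t(a)=(t,a)$. The class consists of the $K^m\le N$ scores
\[
f^k_t(a)=2i(t)+\one\{a\ne k_{i(t)}\}-\frac t{2T}.
\]

\textbf{Step 3.} Verify the assumptions.

Fix a group. We claim that the following holds between the turns of cycle $q$. All good levels equal a common value $c$. A bad level equals $c+z_{q+1}$ if its treatment has had its turn in this cycle, and $c+z_q$ otherwise.

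This is true initially. Given that it holds before the turn of $a$, the levels evolve as follows, with $z=z_q$:
\[
\begin{array}{l|cccc}
&a\text{ good}&a\text{ bad}&\text{others good}&\text{others bad}\\\hline
\text{before (i)}&c&c+z&c&\ge c+z\\
\text{after (i)}&c&c+z&c+z&\ge c+2z\\
\text{after (ii)}&c+2z&c+2z+z_{q+1}&c+z&\ge c+2z\\
\text{after (iii)}&c+2z&c+2z+z_{q+1}&c+2z&\ge c+3z
\end{array}
\]
For each other treatment, the difference between its two levels is unchanged. This proves the claim.

During (ii), each subject is in either the second or the third row. The table therefore shows that, at all times and for any two subjects of the group, the good level of one treatment is at most the bad level of any different treatment. We record three ordering facts.
\begin{itemize}
\item Within a group, every curve of the optimal treatment lies above every curve of any other treatment.
\item For a fixed group, treatment and version, a later subject has the higher curve, because its hidden jumps occur later.
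\item After the initial jump, all levels of group $i$ lie in $[b_i,\,b_i+(2KQ+1)z_Q]\subseteq[b_i,b_{i+1}]$. So every curve of an earlier group lies above every curve of a later group.
\end{itemize}
These facts give Assumption~\ref{as:order}.b with $f^*=f^k$ and $\epsilon=0$. At $\tau_0$, the optimal treatment of a group has some level $c$ and all other treatments have level $c+z_Q$. Together with the third fact, this gives Assumption~\ref{as:order}.a. If $K=2$, each group has only one suboptimal treatment. The three facts then order all curves by $f^k$, so \eqref{eq:model} holds.

All levels are at most $\log4$. By \eqref{eq:amp}, each suboptimal assignment therefore costs
\begin{equation}\label{eq:gap}
e^{-c-z_Q}(e^{z_Q}-1)\ge\frac{z_Q}4\ge\frac{z_0}{128p^2}.
\end{equation}

It remains to check positivity. Each treatment undergoes $Q$ hidden steps. In each of them $x/x'\ge1/(1+\rho)$, by concavity of $\kappa\mapsto1-e^{-\kappa}$. A bad version thus has
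\[
S(\tau_0)G(\tau_0)\ge\tfrac14(1+\rho)^{-Q}=p .
\]
A good version is more likely to survive the initial jump. By \eqref{eq:three}, it has the same probability as the bad version of remaining at risk through every later operation. Hence Assumption~\ref{as:follow} holds.

\medskip
\textbf{Step 4.} Bound the information.

Under the idealized law, the good and bad versions of a treatment have the same record distribution given survival of the initial jump. Since $e^{-b_i}\le1/2$, the $\chi^2$ bound on the divergence between Bernoulli laws gives
\[
\mathrm{KL}(\text{bad}\,\|\,\text{good})\le\frac{e^{-2b_i}(1-e^{-z_0})^2}{e^{-b_i}(1-e^{-b_i})}\le z_0^2 .
\]

We finish with the standard averaging argument \cite{auer,agarwal}. Fix a group $i$ and the coordinates of $k$ other than $k_i$. Consider the history through the first $n$ subjects of group $i$, and let $n_a$ count those among these $n$ subjects who receive $a$. Let $P_a$ be the law of this history when $k_i=a$, and $P_0$ its law when all treatments in group $i$ are bad. The chain rule gives $\mathrm{KL}(P_0\|P_a)\le z_0^2\,\E_{P_0}n_a$. By the inequalities of Pinsker and Jensen,
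\[
\frac1K\sum_a\E_{P_a}n_a\le\frac nK+n\sqrt{\frac{z_0^2n}{2K}}\le\frac{3n}4 .
\]
For uniform $k$, each group thus has at least $n/4$ suboptimal assignments on average. By \eqref{eq:gap}, the average regret under the idealized law is at least
\[
\frac{mn}4\cdot\frac{z_0}{128p^2}\ge\frac{\sqrt{KmT}}{2048\,p^2}.
\]
Choose $H$ so that $T^2/H$ is at most half of this bound. Since $m\ge\log N/(2\log K)$, the first term of the theorem follows.

\medskip
\textbf{Step 5.} The cost of staggered entry.

Let the subjects enter in cohorts of size $D$, with cohort $i$ entering at time $i\tau_0$. In each of the first $\lfloor\log_2N\rfloor$ cohorts, draw the optimal treatment independently and uniformly from $\{1,2\}$. In later cohorts, treatment $1$ is optimal. A subject on the optimal treatment never fails, and any other subject fails at survival time $\tau_0$ with probability $1/2$. There is no censoring before $\tau_0$.

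With the indicator of a suboptimal treatment as the score, \eqref{eq:model} and both assumptions hold for a class of size at most $N$. When a cohort is treated, the available data are independent of its optimal treatment. Since $T\ge D\log_2N$, the average regret is at least $D\lfloor\log_2N\rfloor/4$. \qed

\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}

Use a single hidden step from Appendix~\ref{app:lower}, with $x=1/3$ and $x'=1/2$, and take $\tau_t=t\tau_0$. The good version has $S(\tau_0)=2/3$, and the bad version has $S(\tau_0)=1/2$. By \eqref{eq:three}, both have $S(\tau_0)G(\tau_0)=1/3$.

For part a, give either the good version to all subjects or the bad version to all subjects. Every resulting instance satisfies \eqref{eq:model} with the score $-t$. After averaging over the $\sigma_t$, the two laws of the data are within $2T/H$ in total variation, while the two values of $\mu$ differ by $1/6$. Under one of these laws, $|\hat\mu-\mu|\ge1/12$ has probability at least $1/2-T/H$. Take $H=100T$.

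For part b, draw $k$ uniformly from $\{1,2\}$. Give treatment $k$ the good version and the other treatment the bad version, with the same $\sigma_t$ for both. Let $S_{0,t}$ be the good curve of subject $t$. The stated model holds with
\[
f^k_t(a)=\beta\,\one\{a\ne k\},\qquad e^\beta=\frac{\log2}{\log(3/2)}.
\]
Under the idealized law the data are independent of $k$, so the average regret is $T/12$. The actual average regret is at least $T/12-T^2/H$, which exceeds $T/13$ for large $H$. \qed

\end{document}
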